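# A SHORT PROOF OF THE ERROR BOUND FOR CALIBRATED POSITIVE-UNLABELED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Positive-Unlabeled (PU) learning, only some of the positive training instances carry a label. The PUCal method estimates the class posterior by first predicting which instances are labeled and then calibrating this prediction on a small, fully labeled sample. Its main guarantee bounds the mean absolute error of the estimator in terms of the cross-entropy regrets of the two steps. The original proof splits the error into three parts, one of which needs a separate recalibration lemma. We give a shorter, self-contained proof that applies one elementary inequality twice and needs neither the splitting nor that lemma. It also yields a stronger result: a bound on the mean squared error, with optimal constants.

## 1 INTRODUCTION

### 1.1 Motivation

PU data arise when positive cases are sometimes reported and negative cases are never confirmed (Bekker and Davis, 2020). A disease registry is an example, since a person absent from it may be either healthy or undiagnosed. The non-traditional classifier (NTC) of Elkan and Noto (2008) learns the probability of being labeled, which is smaller than the probability of being positive. The gap is difficult to correct when the chance of labeling varies with the features.

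Anonymous (2027) addressed this difficulty with PUCal, which calibrates the NTC on an additional sample with known classes. The central estimate for this method is Theorem 3 of that paper, from which its convergence rates are then derived. The proof given there, the only one known to us, connects the true posterior to its estimator through two intermediate predictors and bounds three distances. The outer two are handled by the inequalities of Jensen and Pinsker. The middle one corresponds to neither regret and is the subject of a dedicated lemma (Lemma 1 there).

### 1.2 Contribution

We show that the middle distance never has to be estimated. We compare the squared error of the fitted calibration map directly with that of the true map, both applied to the estimated score. In this comparison the middle distance appears with a minus sign and can be dropped. The original theorem follows with no additional assumption, and its first constant is halved.

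The ingredients are classical. The identity behind the comparison is a form of the Brier score decomposition (Murphy, 1973). The closest version is the split into calibration and grouping loss (Kull and Flach, 2015; Tasche, 2021, Proposition 2.4; Charpentier and Fernandes Machado, 2026). Sun et al. (2023) analyze recalibration in squared loss, and Berta et al. (2025) describe such decompositions through optimal post-processing. We also use the binary Pinsker inequality, known in this context as strong properness of the logarithmic loss (Agarwal, 2014). Both facts are proved below. Our contribution is the shorter route from them to the PUCal bound, together with the sharp form of that bound.

## 2 BACKGROUND

### 2.1 Biased PU Learning

An instance consists of features $\mathbf x\in\mathcal X$, a class $y\in\{0,1\}$ and a labeling indicator $s\in\{0,1\}$, with $s\le y$. Following Anonymous (2027), we write

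$$
y(\mathbf x)=P(y=1\mid\mathbf x),\qquad s(\mathbf x)=P(s=1\mid\mathbf x),\qquad e(\mathbf x)=P(s=1\mid\mathbf x,y=1),
$$

and take $y(\mathbf x)\in(0,1)$. The function $e$ is the propensity score, and $s(\mathbf x)=e(\mathbf x)y(\mathbf x)$. All functions are assumed measurable. For $a\in[0,1]$ and $q\in(0,1)$, the cross-entropy loss is

$$
l(a,q)=-a\log q-(1-a)\log(1-q).
$$

### 2.2 Assumptions on Labeling Mechanism

PUCal rests on the following condition of Teisseyre et al. (2025).

**Assumption (Function of Posterior, FOP).** *There is a map $g:(0,1)\to(0,1)$ with $e(\mathbf x)=g(y(\mathbf x))$.*

Under FOP we have $s(\mathbf x)=w(y(\mathbf x))$, where $w(t)=tg(t)$. If $w$ is strictly monotone, then any $h$ that agrees with $w^{-1}$ on the range of $w$ satisfies

$$
y(\mathbf x)=h(s(\mathbf x)). \tag{1}
$$

This observation is Theorem 1 of Anonymous (2027). Relation (1) is all that we need from the labeling mechanism.

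## 3 LEARNING VIA CALIBRATION

### 3.1 Calibrating Non-Traditional Classifier

Let $\mathcal F$ be a class of functions $\mathcal X\to(0,1)$, and let $\mathcal H$ be a class of functions $(0,1)\to(0,1)$. PUCal proceeds as follows.

**Step 1.** Choose $\widehat s\in\mathcal F$ to minimize the average loss for predicting $s$ from $\mathbf x$ on $n$ PU observations.

**Step 2.** Choose $\widehat h\in\mathcal H$ to minimize the average loss for predicting $y$ from $\widehat s(\mathbf x)$ on $n_{cal}$ fully labeled observations.

**Step 3.** Return $\widehat y(\mathbf x)=\widehat h(\widehat s(\mathbf x))$.

We condition on both samples throughout. Thus $\widehat s$ and $\widehat h$ are fixed functions, and $E$ denotes expectation over a new, independent instance $(\mathbf x,y,s)$.

### 3.2 Estimation Error Bounds

The risks of the two steps are $\mathcal R_{ntc}(f)=E\,l(s,f(\mathbf x))$ and $\mathcal R_{cal}(k)=E\,l(y,k(\widehat s(\mathbf x)))$. The corresponding regrets are

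$$
r^{\mathcal F}=\mathcal R_{ntc}(\widehat s)-\inf_{f\in\mathcal F}\mathcal R_{ntc}(f),\qquad
r^{\mathcal H}=\mathcal R_{cal}(\widehat h)-\inf_{k\in\mathcal H}\mathcal R_{cal}(k).
$$

Let $\widetilde h$ be the exact calibration map of $\widehat s$, so that $\widetilde h(\widehat s(\mathbf x))=E[y\mid\widehat s(\mathbf x)]$.

**Theorem 1.** *Let (1) hold for a function $h:(0,1)\to\mathbb R$ with Lipschitz constant $L>0$. If $s(\cdot)\in\mathcal F$ and $\widetilde h\in\mathcal H$, then*

$$
E\big(y(\mathbf x)-\widehat y(\mathbf x)\big)^2\le \frac{L^2r^{\mathcal F}+r^{\mathcal H}}{2}.
$$

The proof uses one lemma. It says that a predictor with small cross-entropy regret is nearly as good, in squared error, as any competitor based on the same information.

**Lemma 1.** *Let $v\in\{0,1\}$ be a random label and $z$ a function of $\mathbf x$. Put $\eta=E[v\mid\mathbf x]$ and $p=E[v\mid z]$. Let $q$ and $u$ be functions of $z$, and suppose that $p,q\in(0,1)$ and $u$ is bounded. Then*

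$$
E(\eta-q)^2\le E(\eta-u)^2+\tfrac12\big[E\,l(v,q)-E\,l(v,p)\big].
$$

*Proof.* Since $u-q$ is a function of $z$, we have $E[\eta(u-q)]=E[v(u-q)]=E[p(u-q)]$. Expanding the squares therefore gives

$$
E(\eta-q)^2-E(\eta-u)^2=E(p-q)^2-E(p-u)^2\le E(p-q)^2. \tag{2}
$$

Since $t(1-t)\le 1/4$, we have, for either order of $p$ and $q$,

$$
2(p-q)^2=\int_p^q4(t-p)\,dt\le\int_p^q\frac{t-p}{t(1-t)}\,dt=l(p,q)-l(p,p). \tag{3}
$$

Take expectations in (3) and combine with (2). As $l$ is affine in its first argument, conditioning on $z$ gives $E\,l(p,q)=E\,l(v,q)$ and $E\,l(p,p)=E\,l(v,p)\le\log 2$. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $v=y$, $z=\widehat s(\mathbf x)$, $q=\widehat h(z)$ and $u=h(z)$. Here $p=\widetilde h(z)$ and $\widetilde h\in\mathcal H$, so by (1),

$$
E\big(y(\mathbf x)-\widehat y(\mathbf x)\big)^2
\le E\big(h(s(\mathbf x))-h(\widehat s(\mathbf x))\big)^2+\tfrac12r^{\mathcal H}
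\le L^2E\big(s(\mathbf x)-\widehat s(\mathbf x)\big)^2+\tfrac12r^{\mathcal H}.
$$

Apply it again with $v=s$, $z=\mathbf x$, $q=\widehat s(\mathbf x)$ and $u=p=s(\mathbf x)$. Since $s(\cdot)\in\mathcal F$, the last expectation is at most $\tfrac12r^{\mathcal F}$. ∎

The outer inequality in the next corollary is exactly Theorem 3 of Anonymous (2027).

**Corollary 1.** *Let the function $h$ of Section 2.2 be differentiable on $(0,1)$ with $\|h'\|_\infty<\infty$. If $s(\cdot)\in\mathcal F$ and $\widetilde h\in\mathcal H$, then*

$$
E|y(\mathbf x)-\widehat y(\mathbf x)|
\le\sqrt{\frac{\|h'\|_\infty^2\,r^{\mathcal F}+r^{\mathcal H}}2}
\le\|h'\|_\infty\sqrt{2r^{\mathcal F}}+\sqrt{r^{\mathcal H}/2}. \tag{4}
$$

*Proof.* Take $L=\|h'\|_\infty$ in Theorem 1, and use $E|X|\le\sqrt{EX^2}$ and $\sqrt{a+b}\le\sqrt a+\sqrt b$. ∎

This completes the proof of the original bound. The convergence rates in Anonymous (2027) come from inserting estimates of the two regrets into it. That step is separate, and we leave it unchanged.

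**Remark 1.** The original argument follows the path

$$
h(s(\mathbf x))\ \to\ h(\widehat s(\mathbf x))\ \to\ \widetilde h(\widehat s(\mathbf x))\ \to\ \widehat h(\widehat s(\mathbf x)).
$$

It uses two triangle inequalities, and then a conditional Jensen inequality to bound the second distance by the first. Hence the first distance is paid for twice. In our proof the second distance is the term $E(p-u)^2$ discarded in (2), and all three of these inequalities disappear.

The remaining analytic step, Pinsker's inequality (3), is itself a special case of the original theorem. To see this, let $\mathcal X$ be a single point with $y(\mathbf x)=p$, let $\mathcal F=\{s(\cdot)\}$, and let $\mathcal H$ consist of the constants $p$ and $q$. When $\widehat h=q$, inequality (4) is equivalent to (3).

**Remark 2.** The proof also covers violations of FOP. Drop (1), take any $L$-Lipschitz $h$, and put $\delta^2=E\big(y(\mathbf x)-h(s(\mathbf x))\big)^2$. Using Minkowski's inequality between the two applications of Lemma 1 gives

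$$
E\big(y(\mathbf x)-\widehat y(\mathbf x)\big)^2\le\Big(\delta+L\sqrt{r^{\mathcal F}/2}\Big)^2+r^{\mathcal H}/2 .
$$

Finally, neither constant in Theorem 1 can be lowered, even if only the absolute error is to be bounded. The example is given in Appendix A.1.

**Proposition 1.** *Fix $L>1$ and $\mu\in(0,1)$. For every small $\varepsilon>0$ there are a FOP model and an outcome of PUCal satisfying the assumptions of Theorem 1 such that, as $\varepsilon\to0$,*

$$
E|y(\mathbf x)-\widehat y(\mathbf x)|=L\varepsilon,\qquad
\tfrac12L^2r^{\mathcal F}\sim(1-\mu^2)L^2\varepsilon^2,\qquad
\tfrac12r^{\mathcal H}\sim\mu^2L^2\varepsilon^2 .
$$

## 4 CONCLUSIONS

The error bound for PUCal follows from a single comparison of squared errors, made once for each training step. Using the true link $h$ as the competitor removes the need to control its distance from the exact calibration map $\widetilde h$. The resulting inequality is stronger than the original, and it is asymptotically tight however the error is shared between the two steps. Like the original, it assumes $\widetilde h\in\mathcal H$, a condition that depends on the fitted score. It would be useful to know for which parametric families this can be replaced by $h\in\mathcal H$.

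## A SUPPLEMENTARY MATERIAL

### A.1 Proof of Proposition 1

Let $h$ be the piecewise linear function through the points

$$
(0,0),\qquad(\tfrac12-\varepsilon,\ \tfrac12),\qquad(\tfrac12+\varepsilon,\ \tfrac12+2L\varepsilon),\qquad(1,1).
$$

Its slopes are $1/(1-2\varepsilon)$, $L$ and $(1-4L\varepsilon)/(1-2\varepsilon)$, all of which lie in $(0,L]$ for small $\varepsilon$. Moreover, $h(t)>t$ on $(0,1)$. Therefore $g(t)=h^{-1}(t)/t$ takes values in $(0,1)$ and defines a FOP mechanism with $w=h^{-1}$.

Let $\mathbf x\in\{-1,1\}$ have mean $\mu$, put $b=\frac12+L\varepsilon$, and set $y(\mathbf x)=b+L\varepsilon\mathbf x$. Then $s(\mathbf x)=\frac12+\varepsilon\mathbf x$. Consider the constant functions

$$
\widehat s=\tfrac12+\mu\varepsilon,\qquad \widetilde h=Ey=b+L\mu\varepsilon,\qquad\widehat h=b,
$$

and take $\mathcal F=\{s(\cdot),\widehat s\}$ and $\mathcal H=\{\widetilde h,\widehat h\}$. PUCal returns $\widehat s$ and $\widehat h$ with positive probability. For instance, it does so when every PU observation is $(\mathbf x,s)=(1,0)$ and every calibration label is $0$.

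For this outcome, $|y(\mathbf x)-\widehat y(\mathbf x)|=L\varepsilon$ at both points. By (3), the functions $s(\cdot)$ and $\widetilde h$ minimize the two risks. The last integral in (3) also shows that $l(p,q)-l(p,p)=(2+o(1))(p-q)^2$ as $p,q\to\frac12$. Consequently,

$$
r^{\mathcal F}\sim2\varepsilon^2E(\mathbf x-\mu)^2=2(1-\mu^2)\varepsilon^2,\qquad r^{\mathcal H}\sim2\mu^2L^2\varepsilon^2 .\qquad ∎
$$
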